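# Mirror Descent, Thompson Sampling and a Tilted Tangent Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmert and Lattimore [12] proved that a modified Thompson sampling algorithm obeys the regret bound of online stochastic mirror descent. Their argument converts regret into information gain and then appeals to a separate result to sum the gains. We prove the same theorem, with the same constants and in the same generality, without this intermediate quantity. The tangent plane of the potential is tilted by the loss estimate, and its expected height at the optimal action is computed in two ways. The same plane gives the classical bound for mirror descent and covers algorithms that mix the two updates.

## 1 Introduction

Mirror descent and Thompson sampling update their iterates in very different ways, yet their regret bounds often agree. The main theorem of Zimmert and Lattimore [12, Theorem 4] accounts for this. If the update of online stochastic mirror descent (OSMD) is replaced by the posterior mean of the optimal action, then the usual bound in terms of diameter and stability still holds for the Bayesian regret.

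Their proof has two parts. The first bounds the regret in each round by the stability plus an information gain, which is the expected Bregman divergence between consecutive posterior means. The second bounds the sum of the gains and is imported from Lattimore and Szepesvári [7, Theorem 3]. Posterior means can reach the boundary, where the potential has no gradient. The second part therefore writes the divergence as a limit of difference quotients, and then applies Fatou's lemma, Jensen's inequality and the martingale property of the iterates.

**Contribution.** We replace both parts by one calculation. Recall the textbook proof of Jensen's inequality: take a plane that supports a convex function at the mean, and integrate it. We tilt that plane by the loss estimate and lower it by the stability term, so that it stays below the potential $F$. The learner knows the resulting affine function $h$ at the end of the round. If $A^*$ is the optimal action and $X_{t+1}$ its new posterior mean, then

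$$
\mathbb E[h(A^*)]=\mathbb E[h(X_{t+1})]\le \mathbb E[F(X_{t+1})].
$$

Expanding the left-hand side and summing over rounds gives the theorem.

No information gain is introduced, so no lemma is needed to sum it, and no limit is exchanged with an expectation. The only convex analysis required is the existence of a supporting plane at the mean. When the losses and estimates are zero, the whole argument reduces to the proof of Jensen's inequality, which is a single step of the earlier proof.

**Related work.** The information-theoretic analysis of Thompson sampling is due to Russo and Van Roy [9]. It was extended to priors on arbitrary loss sequences in [3] and to Bregman divergences in [7]. The shortest previous proof of the theorem that we know is the original one in [12], taken together with the calculation in [7]. We keep from it the use of unbiased estimates and the tower rule, and the telescoping of the potential.

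Lattimore and György [6] proved a converse, passing from the information ratio to stability. Their optimal estimator, a difference of gradients involving the posterior mean, corresponds to equality in the display above. Their Bayesian bound still uses the summation from [7]. The converse direction was developed further in [5, 11].

The principle that the tangent at the conditional mean is the best observable affine minorant is old. It underlies proper scoring rules [10] and the optimality of conditional expectation as a Bregman predictor [1]. For the negentropy it is the variational bound on mutual information of Barber and Agakov [2]. The supporting-plane proof of Jensen's inequality can be found in [4]. What we add is the observation that this principle, applied to the plane of one mirror descent step, proves the whole theorem.

**Notation.** Let $F:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be convex. For $x,y\in\operatorname{dom}(F)$, the Bregman divergence is

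$$
D_F(y,x)=F(y)-F(x)-\nabla_{y-x}F(x)\in[0,\infty],
$$

where $\nabla_vF(x)=\lim_{s\downarrow0}(F(x+sv)-F(x))/s$ may equal $-\infty$. We write $\operatorname{diam}_F(\mathcal X)=\sup_{\mathcal X}F-\inf_{\mathcal X}F$.

**Linear partial monitoring.** The setting is that of [12]. There is a compact action set $\mathcal A\subset\mathbb R^d$ with convex hull $\mathcal X$, a loss set $\mathcal L\subset\mathbb R^d$ and a signal function $\Phi:\mathcal A\times\mathcal L\to\Sigma$. In round $t=1,\dots,n$ the learner plays $A_t\in\mathcal A$, loses $\langle A_t,\ell_t\rangle$ and sees only $\Phi_t=\Phi(A_t,\ell_t)$.

**Bayesian setting.** The sequence $(\ell_t)_{t=1}^n$ is drawn in advance from a known prior on $\mathcal L^n$. Let $A^*$ be a minimiser of $\sum_t\langle a,\ell_t\rangle$ over $a\in\mathcal A$, chosen as a function of the losses, and put

$$
\Delta_t=\langle A_t-A^*,\ell_t\rangle,\qquad \mathfrak{BR}_n=\sum_{t=1}^n\mathbb E[\Delta_t].
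$$

Let $\mathcal F_t=\sigma(A_1,\Phi_1,\dots,A_t,\Phi_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. As is implicit in [12], all maps are measurable and each $\Delta_t$ is integrable.

## 2 Thompson sampling and the tilted plane

We begin with the objects that appear in the bound.

**Definition 1.** An instance consists of a learning rate $\eta>0$ and the following.

- (a) Distributions $(P_x)_{x\in\mathcal X}$ on $\mathcal A$ such that $P_x$ has mean $x$.
- (b) A convex potential $F$ whose domain meets $\mathcal X$.
- (c) An estimator $E:\mathcal X\times\mathcal A\times\Sigma\to\mathbb R^d$ with $\mathbb E_{A\sim P_x}[E(x,A,\Phi(A,\ell))]=\ell$ for every $x\in\mathcal X$ and $\ell\in\mathcal L$.

In [12] the potential is also required to be Legendre, which we do not need. Define

$$
S(x,v)=\sup_{y\in\mathcal X}\big(\eta\langle x-y,v\rangle-D_F(y,x)\big). \tag{1}
$$

Taking $y=x$ shows that $S\ge0$, and $S$ is finite because $\mathcal X$ is bounded. The stability is

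$$
\operatorname{stab}_t(x;\eta)=\frac{2}{\eta^2}\,\mathbb E_{A\sim P_x}\big[S\big(x,E(x,A,\Phi(A,\ell_t))\big)\big],
$$

where only $A$ is integrated. The mirror descent step from $x$ with estimate $v$ is by definition the maximiser in (1), so this is exactly the stability of [12].

The next lemma is standard and supplies the plane.

**Lemma 2.** *Let $F$ be finite on $\mathcal X$. Take a probability measure on $\mathcal X$ with mean $x$, and let $C$ be the convex hull of its support. Then there is an affine function $T$ with*

$$
T(x)=F(x)\qquad\text{and}\qquad T(y)+D_F(y,x)\le F(y)\quad\text{for all }y\in C.
$$

If $F$ is differentiable at $x$, then $T$ is the tangent plane and the lemma is just the definition of $D_F$. Otherwise one uses a subgradient of the restriction of $F$ to $C$. The few lines needed are in Appendix A.

**Bayesian analysis.** Modified Thompson sampling (MTS) sets

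$$
X_t=\mathbb E_{t-1}[A^*]
$$

and draws $A_t\sim P_{X_t}$ with fresh randomness. (This is the indexing used in the proof in [12]. The pseudocode there has a misprinted subscript.) The estimate $\hat\ell_t=E(X_t,A_t,\Phi_t)$ appears only in the analysis.

**Theorem 3** (Zimmert and Lattimore [12]). *For every prior and every instance, the Bayesian regret of MTS obeys*

$$
\mathfrak{BR}_n\le\frac{\operatorname{diam}_F(\mathcal X)}{\eta}+\frac\eta2\,\mathbb E\left[\sum_{t=1}^n\operatorname{stab}_t(X_t;\eta)\right].
$$

*Proof.* We may assume that the right-hand side is finite, so that $F$ is bounded on $\mathcal X$. Fix $t$ and work under the conditional law given $\mathcal F_{t-1}$. Let $T$ and $C$ be given by Lemma 2 for the law of $A^*$, whose mean is $X_t$. Define the affine function

$$
h(y)=T(y)+\eta\langle X_t-y,\hat\ell_t\rangle-S(X_t,\hat\ell_t).
$$

By (1) and Lemma 2,

$$
h(y)\le T(y)+D_F(y,X_t)\le F(y)\qquad\text{for all }y\in C. \tag{2}
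$$

In particular $h(A^*)$ is bounded above, so its expectation can be computed by conditioning on any variables we like.

First condition on the losses. This fixes $A^*$ and leaves $A_t\sim P_{X_t}$, so $\hat\ell_t$ has mean $\ell_t$ and $\Delta_t$ has mean $\langle X_t-A^*,\ell_t\rangle$. Since $\mathbb E_{t-1}[T(A^*)]=T(X_t)=F(X_t)$,

$$
\mathbb E_{t-1}[h(A^*)]=F(X_t)+\eta\,\mathbb E_{t-1}[\Delta_t]-\frac{\eta^2}{2}\,\mathbb E_{t-1}[\operatorname{stab}_t(X_t;\eta)]. \tag{3}
$$

Now condition instead on the $\mathcal F_t$-measurable pair $(\hat\ell_t,X_{t+1})$. This fixes $h$ and gives $A^*$ the mean $X_{t+1}$, which therefore lies in $C$. Since $h$ is affine, (2) gives

$$
\mathbb E_{t-1}[h(A^*)]=\mathbb E_{t-1}[h(X_{t+1})]\le\mathbb E_{t-1}[F(X_{t+1})]. \tag{4}
$$

Compare (3) with (4), take expectations and sum over $t$:

$$
\eta\,\mathfrak{BR}_n-\frac{\eta^2}{2}\,\mathbb E\left[\sum_{t=1}^n\operatorname{stab}_t(X_t;\eta)\right]\le\mathbb E[F(X_{n+1})]-F(X_1)\le\operatorname{diam}_F(\mathcal X).\qquad\blacksquare
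$$

**Remark 4.** The plane has disappeared by the time we average over histories, so it need not be chosen measurably. The proof also does not require the supremum in (1) to be attained, or $\hat\ell_t$ to be integrable over the prior.

This completes the proof of the main theorem. The rest of the paper records what else the plane gives.

**The information ratio.** The bound on the information ratio in [12] can still be read off. Suppose that almost surely $\operatorname{stab}_t(X_t;\eta)\le c$ for all $\eta>0$. In (4), use the middle term of (2) in place of the last. Because $\mathbb E_{t-1}[T(X_{t+1})]=F(X_t)$, this gives

$$
\eta\,\mathbb E_{t-1}[\Delta_t]-\frac{c\eta^2}{2}\le\mathbb E_{t-1}[D_F(X_{t+1},X_t)].
$$

The supremum over rational $\eta>0$ yields $\max(0,\mathbb E_{t-1}[\Delta_t])^2\le2c\,\mathbb E_{t-1}[D_F(X_{t+1},X_t)]$ almost surely.

## 3 Bandits

The plane has a familiar meaning for $k$-armed bandits, where $\mathcal A=\{e_1,\dots,e_k\}$, $\mathcal L=[0,1]^k$ and $\Phi(a,\ell)=\langle a,\ell\rangle$. Here MTS is ordinary Thompson sampling. Write $x=X_t$ and take

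$$
F(y)=\sum_iy_i\log y_i,\qquad \hat\ell_{ti}=\frac{\ell_{ti}\mathbf 1(A_t=e_i)}{x_i},
$$

with $0/0=0$. The estimate is biased in coordinates where $x_i=0$. This is harmless, because (3) uses unbiasedness only in the direction $X_t-A^*$, which almost surely vanishes in those coordinates.

On the face $C$ spanned by the $e_i$ with $x_i>0$ we have $T(y)=\sum_{i:x_i>0}y_i\log x_i$. Maximising in (1) gives $S(x,v)=\eta\langle x,v\rangle+\log\sum_jx_je^{-\eta v_j}$, and hence

$$
h(e_i)=\log\frac{x_i\exp(-\eta\hat\ell_{ti})}{\sum_jx_j\exp(-\eta\hat\ell_{tj})}.
$$

So (4) says that, under the logarithmic score, the posterior predicts the optimal arm at least as well as one step of Exp3 does.

The inequalities $\log u\le u-1$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$ show that $S(x,\hat\ell_t)\le\frac{\eta^2}{2}\sum_ix_i\hat\ell_{ti}^2$. Therefore $\operatorname{stab}_t(x;\eta)\le k$. The diameter is $\log k$, and optimising $\eta$ recovers the bound $\mathfrak{BR}_n\le\sqrt{2nk\log k}$ from [12].

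## 4 Mirror descent and mixed updates

The same plane explains why OSMD and MTS have the same bound. Suppose that $F$ is differentiable on the interior of its domain, and let

$$
T_x(y)=F(x)+\langle\nabla F(x),y-x\rangle.
$$

Consider a learner that samples $A_t\sim P_{X_t}$, where $X_1$ is either $\mathbb E[A^*]$ or a minimiser of $F$ on $\mathcal X$. Let $Y_t$ be the mirror descent step, that is, the maximiser in $S(X_t,\hat\ell_t)$. Following a schedule fixed in advance, the learner uses one of two updates in each round:

- (i) $X_{t+1}=Y_t$;
- (ii) $X_{t+1}=\mathbb E[A^*\mid\mathcal G_t]$, where $\sigma(Y_t)\subseteq\mathcal G_t\subseteq\mathcal F_t$.

The $\sigma$-algebras $\mathcal G_t$ need not be nested, and the iterates need not form a martingale.

**Theorem 5.** *Suppose that almost surely every $Y_t$ exists and every $X_t$ and $Y_t$ lies in the interior of $\operatorname{dom}(F)$. Then this learner obeys the bound of Theorem 3.*

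*Proof.* Assume again that the bound is finite, and let $V_t=\mathbb E[T_{X_t}(A^*)]\le\sup_{\mathcal X}F$. We have $V_1\ge F(X_1)$. This is an equality when $X_1=\mathbb E[A^*]$, and it follows from first-order optimality when $X_1$ minimises $F$.

Define $h$ as before with $T=T_{X_t}$. By (1), $F-h$ is nonnegative on $\mathcal X$ and vanishes at $Y_t$. First-order optimality at $Y_t$ then gives $h\le T_{Y_t}$ on $\mathcal X$. Conditioning on $\mathcal F_{t-1}$ and the losses as in (3),

$$
V_t+\eta\,\mathbb E[\Delta_t]-\frac{\eta^2}{2}\,\mathbb E[\operatorname{stab}_t(X_t;\eta)]=\mathbb E[h(A^*)]\le\mathbb E[T_{Y_t}(A^*)].
$$

Under update (i), the right-hand side is $V_{t+1}$. Under update (ii), both $T_{Y_t}$ and $T_{X_{t+1}}$ are $\mathcal G_t$-measurable, so

$$
\mathbb E[T_{Y_t}(A^*)]=\mathbb E[T_{Y_t}(X_{t+1})]\le\mathbb E[F(X_{t+1})]=V_{t+1}.
$$

By induction every $V_t$ is finite. Sum over $t$ and use $V_{n+1}-V_1\le\operatorname{diam}_F(\mathcal X)$. $\blacksquare$

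With a point-mass prior and update (i) throughout, Theorem 5 is the adversarial bound for OSMD. In that case the argument is the classical one in different notation, since $T_x(a)=F(a)-D_F(a,x)$.

## 5 Discussion

Both algorithms can be viewed as maintaining a plane below the potential, whose expected height at the optimal action can rise by at most the diameter. A mirror descent step raises this height by at least $\eta$ times the expected regret, less the stability term. A Bayesian update picks the best plane that the observations allow, so it raises the height at least as much.

**Open problems.** Theorem 5 permits conditioning on much less than the full history. It would be interesting to find priors for which some such update is cheap to compute and provably improves on OSMD. We also do not know how to control the height of the plane when the posterior mean is only estimated from samples, particularly near the boundary, where the gradient of the potential is unbounded.

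## A Proof of Lemma 2

The set $C$ is compact and convex, so it contains the mean $x$. If $x$ were on its relative boundary, some linear function that is not constant on $C$ would attain its maximum over $C$ at $x$ [8, Corollary 11.6.2]. Its mean would then equal its maximum, making it constant on the support and hence on $C$, a contradiction. So $x$ is in the relative interior of $C$.

A finite convex function on $C$ has a subgradient at every relative interior point [8, Theorem 23.4]. Thus there is a $\theta\in\mathbb R^d$ with $F(z)\ge F(x)+\langle\theta,z-x\rangle$ for all $z\in C$. For $y\in C$, taking $z=x+s(y-x)$ with $s\downarrow0$ gives $\nabla_{y-x}F(x)\ge\langle\theta,y-x\rangle$. Hence $T(y)=F(x)+\langle\theta,y-x\rangle$ has both required properties. $\blacksquare$
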